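# How Far p-Voltages Can Contradict p-Resistances: A Sharp Power Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a finite connected weighted graph with a vertex $s$ labeled 1 and a vertex $t$ labeled 0, one can classify a third vertex $u$ by its $p$-voltage $v_u$ or by comparing its $p$-resistances to $s$ and $t$. The two rules coincide for $p=2$, but Bridle and Zhu showed that they can differ. We determine how small $v_u$ can be when the resistances favor $s$. For every $p\in(1,\infty)$ other than 2, the infimum of $v_u$ subject to $R_p(s,u)\le R_p(u,t)\le K R_p(s,t)$ is $K^{-\theta(p)+o(1)}$ as $K\to\infty$. The exponent $\theta(p)\in(0,1)$ is explicit and is the same for conjugate values of $p$. For example, $\theta(4/3)=\theta(4)=1/8$. When $d\ge3$ and $p<d/(d-1)$, the exponent remains sharp for nearly all vertices of unweighted $\epsilon$-graphs sampled from suitably chosen domains in $\mathbb R^d$, at radii where $p$-voltage learning is well-posed.

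## 1. INTRODUCTION

Laplacian Regularization [1] labels the vertices of a graph by their voltages in an electric circuit. On large samples in high dimension these voltages degenerate [2], which motivates the $p$-electric networks of Herbster and Lever [3] and Alamgir and von Luxburg [4]. With a source $s$ and a sink $t$ as the labeled points, such a network offers two classifiers. One assigns $u$ to $s$ when its $p$-voltage $v_u\in[0,1]$ exceeds $1/2$. The other does so when $R_p(s,u)<R_p(u,t)$.

Alamgir and von Luxburg proved that the classifiers agree for $p=2$ and conjectured that they always do. Bridle and Zhu [5] refuted this with a four-vertex graph in which the resistances favor $s$ while $3/8\le v_u<1/2$. Their example leaves open whether the conjecture is nearly true. Can the voltage be close to 0? If so, does any lower bound survive?

The closest general estimate we know is due to Kajino and Shimizu [6, Theorem 6.31]. In our notation it gives $v_u\ge1-R_p(s,u)/R_p(s,t)$, which says nothing once $R_p(s,u)\ge R_p(s,t)$. Saito and Herbster [7, Theorem 4.1] state the conjectured equivalence for general exponents, but that statement is incompatible with the example of [5] and with Theorem 3.8 below. The question also cannot be settled by reducing to equivalent small graphs: for $p\ne2$, Chen [8] showed that three-terminal networks have no equivalents of bounded size.

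We show that the answer is a power law in the ratio $K=R_p(u,t)/R_p(s,t)$. For $p\ne2$, let $\omega$ be the unique positive solution of $\cosh((p-1)\omega)=(p-1)\cosh\omega$, and define

$$\theta(p):=\frac{4(p-1)}{p^2}\cosh^2\!\Big(\frac{(p-2)\omega}{2}\Big)-1. \tag{1}$$

We prove three results for $p\neq2$. First, on every finite connected graph, a vertex whose resistances favor $s$ has voltage at least $K^{-\theta(p)-o(1)}$. Second, we construct graphs with $O(\log^2K)$ vertices in which the voltage is at most $K^{-\theta(p)+o(1)}$, even though the resistances favor $s$ by almost the largest possible margin. Third, for $d\ge3$ and the range $p<d/(d-1)$ recommended in [5], we realize the same exponent on random geometric graphs over specially built domains.

Our method pairs a special function, which proves the inequality, with a martingale, which shows that it is sharp. This pattern is borrowed from Burkholder [9]. The special function is related to the test functions in Picone's identity [10], and the martingale is driven by a persistent random walk like that of Kac [11].

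## 2. BACKGROUND

A *network* is a finite connected graph with edge resistances $r_e>0$ and three distinct vertices $s,t,u$. Fix $p>1$ and write

$$q=\frac p{p-1},\qquad k=q-1=\frac1{p-1},\qquad \varphi(\tau)=\operatorname{sgn}(\tau)|\tau|^{k}.$$

Orient the edges arbitrarily. For a function $g$ on the vertices and an edge $e=(a,b)$, let $\Delta_eg=g_a-g_b$. By $p$-Ohm's Law, the potential $g$ drives the current $i_e=\varphi(\Delta_eg/r_e)$. Its energy is

$$\mathcal E(g)=\sum_e r_e^{-k}|\Delta_eg|^q=\sum_er_e|i_e|^p .$$

Let $Lg(a)$ be the net current leaving $a$. For any function $\psi$, summation by parts gives

$$\sum_e i_e\,\Delta_e\psi=\sum_a\psi_a\,Lg(a). \tag{2}$$

We use the following standard facts (see [3, 4]). Any nonzero vector of net outflows that sums to zero equals $Lg$ for a potential $g$, unique up to a constant. The current of $g$ has the least energy among flows with those outflows. The maximum of $g$ is attained at a source and its minimum at a sink.

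The $p$-resistance $R(a,b)=R_p(a,b)$ is the least energy of a unit flow from $a$ to $b$. By (2), it is also the potential difference that drives this flow. The $p$-voltage $v$ minimizes $\mathcal E$ subject to $v_s=1$ and $v_t=0$. It is characterized by $Lv=0$ away from $s$ and $t$, and it satisfies

$$\mathcal E(v)=Lv(s)=R(s,t)^{-k}. \tag{3}$$

Multiplying all $r_e$ by a constant multiplies $R$ by that constant and leaves $v$ unchanged. Since $R$ is a metric [12], the margin $R(u,t)-R(s,u)$ is at most $R(s,t)$.

The quantity we study is

$$M_p(K):=\inf\{v_u:\ R(s,u)\le R(u,t)\le K\,R(s,t)\},$$

where the infimum is over all networks. The result of [4] gives $M_2(K)=1/2$ for $K\ge1$.

## 3. THEORETICAL RESULTS

Throughout this section $p\ne2$ and $\theta=\theta(p)$.

### 3.1 Two Preliminary Lemmas

Both bounds rely on two lemmas, which are proved in the appendix. The first identifies $\theta$ through a line that touches the curve $w(\tau):=\varphi(\tau)(1-\tau)$ twice.

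**LEMMA 3.1.** *There are $\lambda>0$, $x\in(0,1)$ and $y>0$ such that*

$$\lambda w(\tau)\le\tau+\theta\quad\text{for all }\tau\in\mathbb R, \tag{4}$$

*with equality at $\tau=x$ and $\tau=-y$. Moreover $0<\theta<1$, $\theta(p)=\theta(q)$, and $\theta(p)\to1$ as $p\to1$.*

The second lemma concerns flows that interpolate between the two resistances being compared. Inject a unit current at $u$, and withdraw $a\in\mathbb R$ at $s$ and $1-a$ at $t$. Let $h^a$ be the resulting potential, and put

$$\Phi(a)=\mathcal E(h^a),\qquad D(a)=h^a_t-h^a_s .$$

Then $\Phi(0)=R(u,t)$ and $\Phi(1)=R(s,u)$. The tangent line inequality for $|\cdot|^p$, summed over the edges using (2), gives

$$\Phi(a')\ge\Phi(a)+p\,(a'-a)D(a)\qquad(a,a'\in\mathbb R). \tag{5}$$

In particular, $D$ is nondecreasing.

**LEMMA 3.2.** *For each $\varepsilon\in(0,1)$ there is $\gamma=\gamma(p,\varepsilon)\in(0,1)$ such that, in every network, if $a,a'\in[0,1]$ and $a'-a\ge\varepsilon$, then*
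$$\max\{|D(a)|,|D(a')|\}\ge\gamma R(s,t).$$

### 3.2 p-Voltages Cannot Be Too Small

Ground $t$, and let $Z=-D(0)\ge0$ be the potential at $s$ when a unit current runs from $u$ to $t$. For $p=2$, the reciprocity theorem says that $v_u=Z/R(s,t)$. The next lemma is a substitute for other $p$.

**LEMMA 3.3.** *For every $\alpha>\theta$ there are $c,\nu>0$, depending only on $p$ and $\alpha$, such that every network satisfies*

$$v_u\ \ge\ c\left(\frac{Z}{R(s,t)}\right)^{\nu}\left(\frac{R(u,t)}{R(s,t)}\right)^{-\alpha}.$$

PROOF. For $0<\kappa\le k/2$, consider the function

$$\lambda w(\tau)-\tau+\frac{\lambda\kappa}{k}\varphi(\tau)(\alpha+\tau).$$

It is at most $-\frac\lambda2|\tau|^q+O(|\tau|^k+|\tau|)$, so it is negative outside a compact set that does not depend on $\kappa$. On that set it converges uniformly to $\lambda w(\tau)-\tau\le\theta$ as $\kappa\to0$. We can therefore fix $\kappa$ so that it is at most $\alpha$ everywhere. With $b=\kappa\alpha$ and $C=\lambda\kappa/k$, this says

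$$C\varphi(\tau)\big(b+k-(k-\kappa)\tau\big)\le\kappa\tau+b\qquad(\tau\in\mathbb R). \tag{6}$$

On the quadrant $f,h>0$, define

$$A(f,h)=-Cf^{\kappa-k}h^{b+k},\qquad B(f,h)=f^\kappa h^b .$$

Let $\partial$ denote differentiation along a vector $(X,Y)$, and put $\xi=X/f$ and $\zeta=Y/h$. Then

$$\varphi(X)\,\partial A+\varphi(Y)\,\partial B=f^\kappa h^{b+k}\Big[\varphi(\zeta)(\kappa\xi+b\zeta)-C\varphi(\xi)\big((b+k)\zeta-(k-\kappa)\xi\big)\Big].$$

For $\zeta\ne0$, the bracket is $|\zeta|^q$ times the right side minus the left side of (6) at $\tau=\xi/\zeta$. Hence it is nonnegative, and by continuity this also holds for $\zeta=0$. Integrating along the segment between any two points of the quadrant shows that their increments satisfy

$$\varphi(\Delta f)\,\Delta A+\varphi(\Delta h)\,\Delta B\ge0. \tag{7}$$

Now scale the network so that $R(s,t)=1$, and let $h=h^0$ with $h_t=0$. Then $h\ge0$, $h_s=Z$ and $h_u=R(u,t)$. Also $Lv=\mathbf 1_s-\mathbf 1_t$ and $Lh=\mathbf 1_u-\mathbf 1_t$.

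For $\varepsilon,\varepsilon'>0$, let $A_z$ and $B_z$ be the values of $A$ and $B$ at $(v_z+\varepsilon,\,h_z+\varepsilon')$. Apply (7) to each edge, multiply by $r_e^{-k}$, and sum. By (2),

$$A_s-A_t+B_u-B_t\ge0 .$$

Letting $\varepsilon'\to0$ removes both terms at $t$. Letting $\varepsilon\to0$ afterwards gives $CZ^{b+k}\le v_u^\kappa R(u,t)^b$. Taking $\kappa$-th roots proves the lemma. $\square$

**THEOREM 3.4.** *For every $\alpha>\theta(p)$ there is $c=c(p,\alpha)>0$ such that, in every network,*

$$R(s,u)\le R(u,t)\quad\Longrightarrow\quad v_u\ge c\left(\frac{R(u,t)}{R(s,t)}\right)^{-\alpha}.$$

PROOF. The hypothesis and two applications of (5) give

$$0\ge\Phi(1)-\Phi(0)\ge\tfrac p2\big(D(0)+D(\tfrac12)\big).$$

Thus $-Z=D(0)\le D(\frac12)\le Z$. Lemma 3.2 yields $Z\ge\gamma(p,\frac12)R(s,t)$, and Lemma 3.3 finishes the proof. $\square$

### 3.3 The Exponent Cannot Be Improved

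We will choose two potentials first and derive the resistances from them. The goal is a network in which $v_u$ is tiny, yet almost all of a current injected at $u$ leaves through $s$ when both labeled points are grounded.

#### 3.3.1 Random Walks Define Networks

A *board* is a finite directed graph in which each vertex $z$ has a position $(f_z,h_z)$. The vertices $s$ and $t$ are at $(1,0)$ and $(0,0)$ and have no outgoing edges. Every other vertex has $0<f_z<1$ and height $h_z>0$, is reachable from $u$, and has exactly two outgoing edges, both to lower vertices.

The *slope* of an edge is $\sigma_e=\Delta_ef/\Delta_eh$. A vertex $z\ne s,t$ is *balanced* if each incoming slope lies strictly between its two outgoing slopes. At $u$ we take the incoming slope to be 0. A board is balanced if all these vertices are.

On a balanced board, release a particle at $u$. When it enters a vertex with slope $\sigma$, it picks an outgoing edge $e$ with the unique probabilities for which the mean of $\varphi(\sigma_e)$ is $\varphi(\sigma)$. Both probabilities are positive. The particle ends at $s$ or $t$.

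**LEMMA 3.5.** *On a balanced board, let $a^*$ be the probability of ending at $s$, and let $h_{\min}$ be the least positive height. The edges can be given resistances such that*

$$v=f,\qquad D(a^*)=0,\qquad\Phi(a^*)=h_u,\qquad R(s,t)\ge h_{\min}.$$

PROOF. The graph is connected, because a vertex of height $h_{\min}$ must be joined to both $s$ and $t$. Let $J_e>0$ be the probability that the particle uses $e$, and set $r_e=\Delta_eh/J_e^{p-1}$.

The potential $h$ then drives the current $J_e$. This is a unit flow out of $u$ of which $a^*$ ends at $s$. So $h=h^{a^*}$, which gives $D(a^*)=0$ and, by (2), $\Phi(a^*)=h_u$.

The potential $f$ drives the current $J_e\varphi(\sigma_e)$. By the rule for choosing edges, this current is conserved at every vertex other than $s$ and $t$, including $u$. Hence $f=v$. Finally,

$$Lv(s)=\sum_{e=(z,s)}J_e\Big(\frac{1-f_z}{h_z}\Big)^k\le h_{\min}^{-k},$$

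and (3) gives the bound on $R(s,t)$. $\square$

#### 3.3.2 Ladders Steer the Particle to the Source

The following piece will form the bottom of our board. It amplifies a small bias by repetition, in the spirit of Moore and Shannon [13].

**LEMMA 3.6.** *Fix $f\in(0,1)$ and $\varepsilon>0$. There is an integer $\ell$ such that the following holds for all small $\eta>0$. A vertex at $(f,\eta)$ whose incoming slopes lie in $[-1,1]$ can be connected down to $s$ and $t$ through $\ell$ balanced vertices, itself included, of height at least $\eta^\ell$. Whichever edge the particle enters by, it ends at $t$ with probability at most $\varepsilon$.*

PROOF. We use vertices $z_1,\dots,z_\ell$, where $z_j$ has height $\eta^j$.

- If $k>1$, put $z_{\ell+1}=s$, and join each $z_j$ to $z_{j+1}$ and to $t$.
- If $k<1$, put $z_{\ell+1}=t$, and join each $z_j$ to $z_{j+1}$ and to $s$.

In both cases, space the first coordinates of $z_1,\dots,z_{\ell+1}$ evenly, starting from $f$.

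At $z_j$, one edge increases the first coordinate by some $d_+>0$ and the other decreases it by some $d_->0$. Multiply all slopes at $z_j$ by $\eta^j$ and let $\eta\to0$. The incoming slopes tend to 0, and the outgoing slopes tend to $-d_+$ and $d_-$. So $z_j$ is balanced for small $\eta$. The probability of taking the increasing edge tends to $d_-^k/(d_+^k+d_-^k)$, uniformly over incoming edges.

If $k>1$, then $d_+\le1/\ell$ and $d_-\ge f$, so the limiting probability of ending at $t$ is at most $\ell^{1-k}f^{-k}$. If $k<1$, then $d_-=f/\ell$ and $d_+\le1$, so it is at most $\exp(-\ell^{1-k}f^k/2)$. In either case it is below $\varepsilon/2$ for large $\ell$. $\square$

#### 3.3.3 A Two-Slope Board Attains the Exponent

**LEMMA 3.7.** *Fix $0<\beta<\theta$ and $\varepsilon\in(0,1)$. There is $c_0>0$ such that, for all large $H$, some balanced board with $O(\log^2H)$ vertices has $u$ at $(H^{-\beta},H)$, $h_{\min}\ge c_0$ and $a^*\ge1-\varepsilon$.*

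PROOF. Take $x$ and $y$ from Lemma 3.1. Let $\delta<\min\{1/2,1/y\}$ be a positive constant chosen below, and put

$$f_0=\frac1{4(1+y)},\qquad N=\left\lfloor\frac{\log H}{-\log(1-\delta)}\right\rfloor .$$

Start at $u$. From each vertex $(f,h)$ with $f<f_0$ that is fewer than $N$ steps from $u$, draw an edge of each *type* $\tau\in\{x,-y\}$ to

$$\big((1-\delta\tau)f,\ (1-\delta)h\big).$$

Identify vertices with the same position. The two moves commute, so this produces $O(N^2)$ vertices. All of them have $h\ge1$ and $f<2f_0$.

*Balance.* An edge of type $\tau$ leaving $(f,h)$ has slope $\tau f/h$. An edge of type $\tau$ entering $(f,h)$ has slope $\tilde\tau f/h$, where

$$\tilde\tau=\tau\,\frac{1-\delta}{1-\delta\tau}.$$

Since $\tau<1$, the number $\tilde\tau$ lies strictly between 0 and $\tau$. Every incoming slope therefore lies in

$$(-yf/h,\ xf/h). \tag{8}$$

So each vertex that has been given outgoing edges is balanced.

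*Drift.* The successive types used by the particle form a two-state Markov chain that does not depend on $H$. The probability of switching away from type $\tau$ is

$$\frac{|\varphi(\tau)-\varphi(\tilde\tau)|}{x^k+y^k}=\frac{k\delta\,|w(\tau)|}{x^k+y^k}+O(\delta^2).$$

The equality cases of (4) give $\lambda|w(x)|=x+\theta$ and $\lambda|w(-y)|=y-\theta$. As $\delta\to0$, the stationary probabilities of $x$ and $-y$ thus tend to $\frac{y-\theta}{x+y}$ and $\frac{x+\theta}{x+y}$. The stationary mean of $\tau$ tends to

$$\frac{x(y-\theta)-y(x+\theta)}{x+y}=-\theta .$$

Consequently the stationary mean $m_\delta$ of $\log(1-\delta\tau)$ is $\theta\delta+o(\delta)$. Fix $\delta$ so that $m_\delta>-\beta\log(1-\delta)$.

Run the chain for all $N$ steps, ignoring the threshold $f_0$. By the law of large numbers for finite Markov chains, the final value of $\log f$ is

$$-\beta\log H+Nm_\delta+o(N)$$

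in probability, and this tends to $+\infty$. For large $H$, the particle therefore reaches a vertex with $f\ge f_0$ with probability at least $1-\varepsilon/2$.

*Completing the board.* Two kinds of vertices still need outgoing edges.

A vertex at step $N$ with $f<f_0$ is joined to $t$ and $s$. The slopes are $f/h$ and $-(1-f)/h$. They enclose the interval (8), because $x<1$ and $(1+y)f<1$.

A vertex with $f\ge f_0$ is joined to two shared vertices at $((1-x)f_0,\eta)$ and $(\frac12,\eta)$, where $0<\eta<\frac12$. These slopes also enclose (8), because $f-(1-x)f_0\ge xf$ and $\frac12-f>yf$. They lie in $[-1,1]$.

Continue each shared vertex by a ladder from Lemma 3.6 with error $\varepsilon/2$, using one $\eta$ that is small enough for both. The ladders do not depend on $H$, so $h_{\min}$ is bounded below. The particle ends at $s$ with probability at least $1-\varepsilon$. $\square$

One more edge turns this bias of the current into a margin between the resistances, which gives our main result.

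**THEOREM 3.8.** *Let $p\in(1,\infty)\setminus\{2\}$, $0<\alpha<\theta(p)$ and $0<\mu<1$. For all sufficiently large $K$ there is a network with $O(\log^2K)$ vertices in which*

$$R(u,t)\le K R(s,t),\qquad R(u,t)-R(s,u)\ge\mu R(s,t),\qquad v_u\le K^{-\alpha}.$$

*The implied constant depends only on $p,\alpha,\mu$. Together with Theorem 3.4, this gives*

$$M_p(K)=K^{-\theta(p)+o(1)}\qquad(K\to\infty).$$

PROOF. Choose $\beta\in(\alpha,\theta)$, and choose $\varepsilon\in(0,\frac14)$ with $(1-3\varepsilon)^p-\varepsilon^p\ge\mu$. Take the network given by Lemmas 3.7 and 3.5, and let $R,\Phi,D$ refer to it. With $\gamma=\gamma(p,\varepsilon)$, add an edge between $s$ and $t$ of resistance

$$\rho=\varepsilon\gamma R(s,t)\ge\varepsilon\gamma c_0 .$$

This leaves $v$ unchanged, so $v_u=H^{-\beta}$. Write $R'$ for the new resistances. Optimizing over the current on the new edge gives

$$R'(u,t)=\min_a\{\Phi(a)+\rho|a|^p\},\qquad R'(s,u)=\min_a\{\Phi(a)+\rho|1-a|^p\}.$$

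Taking $a=a^*$ shows that $R'(u,t)\le H+\rho$ and $R'(s,u)\le H+\rho\varepsilon^p$.

Next we bound $R'(u,t)$ from below. Since $D(a^*)=0$, (5) gives $\Phi\ge H$ everywhere. Lemma 3.2 and the monotonicity of $D$ give $D(a^*-\varepsilon)\le-\gamma R(s,t)$. Applying (5) at $a^*-\varepsilon$, we find that $\Phi(a)\ge H+\rho$ for all $a\le a^*-2\varepsilon$. Every other $a$ is at least $1-3\varepsilon$. Hence

$$R'(u,t)\ge H+\rho(1-3\varepsilon)^p .$$

By (3), $R'(s,t)^{-k}=R(s,t)^{-k}+\rho^{-k}$, so $2^{1-p}\rho\le R'(s,t)\le\rho$. It follows that

$$R'(u,t)-R'(s,u)\ge\mu R'(s,t),\qquad \frac{R'(u,t)}{R'(s,t)}\le2^{p-1}\Big(1+\frac H\rho\Big)\le C_1H,$$

where $C_1$ does not depend on $H$. Take $H=K/C_1$. Since $\beta>\alpha$, we have $H^{-\beta}\le K^{-\alpha}$ for large $K$. $\square$

### 3.4 Geometric Graphs Do Not Improve the Exponent

Our boards have widely varying edge weights and one distinguished unlabeled vertex. We now show that neither feature is essential.

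Let $d\ge3$ and $1<p<d/(d-1)$, so that $q>d$. Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with Lipschitz boundary. Take finitely many fixed points of $\Omega$ together with $n$ independent uniform points. Join two points by an edge of resistance 1 if they are within distance $\epsilon_n$, where

$$(\log n/n)^{1/d}\ll\epsilon_n\ll n^{-1/q}. \tag{9}$$

We use the following result of Slepčev and Thorpe [14, Theorems 2.1, 3.2 and 4.7]. Prescribe values at the fixed points. Then, almost surely, the least value of $n^{-2}\epsilon_n^{-q-d}\mathcal E(g)$ converges to a constant times the least value of $\int_\Omega|\nabla g|^q$ over $g\in W^{1,q}(\Omega)$ with those values. The constant is positive and depends only on $d$, $q$ and $\Omega$.

**THEOREM 3.9.** *Let $d\ge3$, $1<p<d/(d-1)$, $0<\alpha<\theta(p)$ and $0<\varepsilon<1$. For all sufficiently large $K$ there are a domain $\Omega$ as above and fixed points $s,t\in\Omega$ with the following property. Under (9), with probability tending to 1, at least $(1-\varepsilon)n$ sample points $u$ satisfy*

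$$R(s,u)<R(u,t)<KR(s,t)\qquad\text{and}\qquad v_u<K^{-\alpha}. \tag{10}$$

PROOF. Theorem 3.8, applied with $K/2$ and a slightly larger $\alpha$, gives a network $G$ satisfying (10). It has no parallel edges.

*Stability.* For $\xi\in\mathbb R^3$, let $T_G(\xi)$ be the least energy of a potential taking the values $\xi$ at $s,t,u$. This convex function determines everything in (10). By (3), each $R(a,b)^{-k}$ is its minimum over one edge of the cube $[0,1]^3$, and $v_u$ is the unique minimizer of $T_G(1,0,\cdot)$. The inequalities in (10) are strict and scale invariant. So there is $\zeta>0$ such that (10) holds in any graph $G'$ for which a positive multiple of $T_{G'}$ is within $\zeta$ of $T_G$ on the cube. For small $\zeta$, this closeness also forces $s,t,u$ into one component of $G'$.

*The domain.* Place the vertices of $G$ in $\mathbb R^d$ with no four in a common plane, and draw the edges as segments. Around each vertex $z$, put a small open ball $B_z$ whose closure meets no other closed ball and no segment not incident to $z$. Choose the radii so that $B_u$ has more than a $1-\varepsilon/2$ fraction of the total volume of the balls.

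Let $\ell_e$ be the length of segment $e$ outside the balls. Thicken that segment to a round cylinder of cross-sectional volume $\rho(\ell_e/r_e)^k$. For small $\rho>0$, the balls and cylinders form a connected Lipschitz domain $\Omega_\rho$, and the cylinders are disjoint outside the balls. The labeled points are the centers of $B_s$ and $B_t$.

For $X\in B_u$, let $T_{\rho,X}(\xi)$ be the least value of $\rho^{-1}\int_{\Omega_\rho}|\nabla g|^q$ over functions taking the values $\xi$ at $s,t,X$. We claim that $T_{\rho,X}\to T_G$ as $\rho\to0$, uniformly in $X\in B_u$ and $\xi\in[0,1]^3$.

For the upper bound, extend a potential on $G$ to be constant on each ball, affine along the length $\ell_e$ of each cylinder, and constant on the remaining ends. This shows that $T_{\rho,X}\le T_G$.

For the lower bound, a minimizer $g$ takes values in $[0,1]$ and has $\int|\nabla g|^q=O(\rho)$. Since $q>d$, Morrey's inequality shows that it varies by $O(\rho^{1/q})$ on each ball. Let $\bar g_z$ be its value at the center of $B_z$, except that $\bar g_u=g(X)$. In cylinder $e$, each line parallel to the axis has length $\ell_e+o(1)$ between the two balls. Hölder's inequality on these lines shows that the cylinder contributes at least $\rho\,(r_e^{-k}|\Delta_e\bar g|^q-o(1))$ to the integral. Summing over $e$ proves the claim.

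*Sampling.* Fix $\rho$ so that the error in the claim is below $\zeta/2$ and $B_u$ has more than a $1-\varepsilon$ fraction of the volume of $\Omega=\Omega_\rho$. Condition on the first sample point being $X\in B_u$, and apply [14] with the three fixed points $s,t,X$.

Almost surely, the suitably rescaled function $T$ of the sample graph converges to $T_{\rho,X}$ at every rational $\xi$. By convexity, it converges uniformly on the cube. Thus $X$ satisfies (10) for all large $n$.

By dominated convergence, the probability that the first sample point lies in $B_u$ and violates (10) tends to 0. By symmetry and Markov's inequality, the fraction of such sample points tends to 0 in probability. The law of large numbers for the number of points in $B_u$ completes the proof. $\square$

## 4. EXAMPLES

Since $\theta(p)=\theta(q)$, we can evaluate (1) at $q$. For $p=4/3$ we have $q=4$, and the equation $\cosh3\omega=3\cosh\omega$ gives $\cosh^2\omega=3/2$. Hence $\theta=\frac34\cdot\frac32-1=\frac18$. Similarly, $q=3$ gives $\cosh\omega=(1+\sqrt3)/2$, and $q=6$ gives $\cosh2\omega=3/2$. Table 1 lists the exponent for each value of $p$ in the parameter search of [5].

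| $p$ | $\frac32$ | $\frac43$ | $\frac65$ | $\frac87$ | $\frac{16}{15}$ | $\frac{32}{31}$ | $\frac{64}{63}$ | $\frac{128}{127}$ |
|---|---|---|---|---|---|---|---|---|
| $\theta(p)$ | $\frac{2\sqrt3-3}{9}$ | $\frac18$ | $\frac14$ | 0.34 | 0.55 | 0.72 | 0.83 | 0.90 |

*Table 1: The sharp exponent. The first three entries are exact and the others are rounded.*

At $p=3/2$ the exponent is only about $0.05$, so the worst-case voltage decays slowly with $K$. High-dimensional data calls for $p$ close to 1, where it decays almost like $1/K$.

## 5. CONCLUSION

For $p\ne2$, the implication from resistances to voltages conjectured by Alamgir and von Luxburg survives as a power law. If the resistances favor the source, the voltage is at least $K^{-\theta(p)-o(1)}$, and no smaller exponent works. The exponent cannot be improved by requiring a nearly maximal resistance margin or, in the range of Theorem 3.9, by restricting to unweighted $\epsilon$-graphs on uniform samples.

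These are worst-case results for two labeled points, and our domains depend on $K$. We have not determined the lower-order factor in $M_p(K)$, or what happens on a fixed convex domain.

## APPENDIX

## A. PROOFS OF THE PRELIMINARY LEMMAS

**PROOF OF LEMMA 3.1.** For positive $m\ne1$, the ratio $\cosh(m\omega)/\cosh\omega$ is strictly monotone on $\omega\geq0$. It runs from 1 to $\infty$ if $m>1$, and from 1 to 0 if $m<1$. It therefore equals $m$ exactly once, and (1) is well defined. If $\omega$ is the root for $q$, then $k\omega$ is the root for $p$. Since $|p-2|k=|q-2|$ and $(p-1)/p^2=(q-1)/q^2$, we get $\theta(p)=\theta(q)$.

*The double tangent.* Let $P_+(\lambda)$ and $P_-(\lambda)$ be the maxima of $\lambda w(\tau)-\tau$ over $\tau\ge0$ and over $\tau\le0$. Both are finite and convex in $\lambda>0$, hence continuous. The first maximum is attained in $[0,1)$, and $P_+$ is nondecreasing with limits 0 and $\infty$. The function $P_-$ is nonincreasing and tends to $\infty$ as $\lambda\to0$.

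So $P_+(\lambda)=P_-(\lambda)=:\vartheta$ for some $\lambda$, and $\vartheta$ is the minimum of $\max\{P_+,P_-\}$. It is positive, because $\lambda w(\tau)-\tau>0$ for small negative $\tau$ if $k>1$, and for small positive $\tau$ if $k<1$. It is less than 1, because

$$w(\tau)-\tau=(1-\tau)(1+\varphi(\tau))-1<1\quad\text{for all }\tau .$$

Thus (4) holds with $\vartheta$ in place of $\theta$, with equality at some $x\in(0,1)$ and some $-y<0$.

*Its value.* At both contact points, $\lambda w(\tau)=\tau+\vartheta$ and $\lambda w'(\tau)=1$, where $w'(\tau)=|\tau|^{k-1}(k-q\tau)$. Eliminating $\lambda$ shows that $x$ and $-y$ are the roots of

$$k\tau^2-(k-1-q\vartheta)\tau-k\vartheta=0 .$$

Hence $\vartheta=xy$ and $k(x-y)=k-1-q\vartheta$. These identities imply $(k-qx)(k+qy)=1$.

Write $x/y=e^{2\omega}$. The equation $w'(x)=w'(-y)$ now gives $k+qy=e^{(k-1)\omega}$, so

$$qy=e^{(k-1)\omega}-k,\qquad qx=k-e^{-(k-1)\omega}.$$

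Substituting these into $x=e^{2\omega}y$ gives $\cosh k\omega=k\cosh\omega$. Multiplying them gives

$$q^2(1+\vartheta)=2k\big(1+\cosh((k-1)\omega)\big)=4k\cosh^2\!\big((q-2)\omega/2\big).$$

Both equations are even in $\omega$, so $\vartheta=\theta(q)=\theta(p)$.

*The limit.* Since $w(1-1/q)\ge1/(eq)$, inequality (4) gives $\lambda\le2eq$. Applying (4) at $\tau=-a$ for any fixed $a\in(0,1)$ then gives $\theta\ge a-4eq\,a^{q-1}$. As $p\to1$ the right side tends to $a$, so $\theta\to1$. $\square$

**PROOF OF LEMMA 3.2.** Scale so that $R(s,t)=1$, and let $\eta=\max\{|D(a)|,|D(a')|\}$. We may assume $\eta\le\frac12$. Shift $h=h^a$ and $h'=h^{a'}$ so that each has minimum 0. Each minimum is attained at $s$ or $t$, so both functions are at most $\eta$ at both of these vertices.

Let $i$ and $i'$ be their currents. Then $i-i'$ is a flow of size $a'-a$ from $s$ to $t$. By (2),

$$S:=\sum_e(i_e-i'_e)(\Delta_eh-\Delta_eh')=(a'-a)\big(D(a')-D(a)\big)\le2\eta .$$

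Recall that $\Delta_eh=r_e\operatorname{sgn}(i_e)|i_e|^{p-1}$. If $p>2$, then

$$S\ge2^{2-p}\sum_e r_e|i_e-i_e'|^p\ge2^{2-p}\varepsilon^p,$$

and we are done. If $p<2$, we have instead

$$S\ge(p-1)\sum_er_e|i_e-i'_e|^2\big(|i_e|+|i'_e|\big)^{p-2}, \tag{11}$$

where edges with $i_e=i'_e=0$ are omitted.

To use (11), we restrict attention to the part of the network where $m:=h+h'$ is small. Subdividing a resistor and interpolating potentials linearly changes no current or energy. So we may assume that no edge has $m<2$ at one end and $m>2$ at the other. Let $E_0$ be the set of edges with $m\le2$ at both ends.

Apply (2) to the current $i$ and the function $\min\{h,2\}$. Every term on the left is nonnegative and the right side is at most 2, so $\sum_{E_0}r_e|i_e|^p\le2$. The same holds for $i'$. In particular,

$$\sum_{E_0}r_e(|i_e|+|i'_e|)^p\le8. \tag{12}$$

Now let $\psi=\min\{v,(2-m)_+\}$. Then $\psi_s=1$, $\psi_t=0$, and $\Delta_e\psi=0$ outside $E_0$. Also $|\Delta_e\psi|\le|\Delta_ev|+|\Delta_eh|+|\Delta_eh'|$, so $\mathcal E(\psi)^{1/q}\le1+2\cdot2^{1/q}\le5$. By (2) and Hölder's inequality,

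$$\varepsilon\le a'-a=\sum_{E_0}(i_e-i'_e)\Delta_e\psi\le5\Big(\sum_{E_0}r_e|i_e-i'_e|^p\Big)^{1/p}.$$

A second use of Hölder's inequality, with (11) and (12), gives

$$\Big(\frac\varepsilon5\Big)^p\le\sum_{E_0}r_e|i_e-i'_e|^p\le\Big(\frac{2\eta}{p-1}\Big)^{p/2}8^{1-p/2}.$$

Thus $\eta$ is bounded below by a positive constant depending only on $p$ and $\varepsilon$. $\square$
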